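# Variance estimation and minimax fits for unreplicated multi-way layouts under hereditary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete $k$-way layout with one observation per cell has no pure error term, and Beran (2005) left open how the error variance should then be estimated. This paper answers the question for hereditary models, meaning assumptions on the means that survive deletion of factor levels, when $k\ge2$ is fixed and every factor has many levels. Suppose that the errors are i.i.d. normal and the means have bounded mean square. Then the variance can be estimated uniformly consistently if and only if the model excludes a neighborhood of at least one finite array. One estimator serves all such models. With $p$ cells, its error is $O((\log p)^{-1/2})$, which is optimal for every model defined by a single exclusion. Over any bounded hereditary model, the limiting minimax risk for the means equals a minimax risk for one normal observation. A single fit attains this limit without knowing the model or the variance. We also characterize the bounded hereditary models, containing the constants, in which means and variance can be estimated under independent errors with bounded fourth moments. One polynomial-time algorithm succeeds in all of them.

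*Key words and phrases:* Nominal factors, ordinal factors, estimated risk, hereditary model, deconvolution, cylinder intersection, multiparametric asymptotics.

## 1. Introduction

Many complete multi-way layouts contain only one observation for each combination of factor levels. The ASP fits of Beran (2005) minimize estimated risk over a class of shrinkage estimators. They behave asymptotically like the best member of the class, provided that a consistent estimator of the error variance $\sigma^2$ is supplied. Without replication, Beran chose that estimator by an informal procedure. He named an effective theory for this case as an important open problem.

Some assumption on the means is needed, because an array of means can look like noise. Known methods each start from a particular assumption: a vanishing highest-order interaction, a multiplicative interaction (Tukey (1949)), smoothness (Munk *et al.* (2005)), or boundedness (Kotekal (2024)). We ask which assumptions suffice, and whether the analyst must know which one holds. We consider all *hereditary* models, those that remain true when factor levels are deleted. Additivity, low rank, monotonicity, convexity and boundedness are examples. The factors may be ordinal or nominal. Their number $k\ge2$ is fixed and the smallest number of levels tends to infinity.

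Call a set of real numbers *free* if the model can approximate every array with entries in that set. The free sets answer three questions.

(a) Under i.i.d. normal errors and a bound on the mean square of the means, $\sigma^2$ can be estimated if and only if the real line is not free. Thus excluding the neighborhood of one finite array, whichever it may be, is enough. The estimator need not know the excluded array, and it restores the oracle property of ASP fits (Theorems 3.1 and 3.2).

(b) Under the same errors, the limiting minimax risk for the means in a bounded model is the largest minimax risk for a single normal mean restricted to a free set. One fit attains this risk in every such model, with $\sigma^2$ unknown. A version holds for unbounded models (Theorem 3.3).

(c) Suppose that the errors are only independent, with mean zero and bounded fourth moments. In a bounded model containing the constants, the means and the variance can be estimated if and only if no two-point set is free. A polynomial-time algorithm then estimates both. If a pattern of side $d$ is missing at each threshold, its error is a power of the smallest number of levels. The exponent is optimal up to a factor depending only on $k$ (Theorems 4.1 and 4.2).

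Matias (2002) studied deconvolution with unknown normal variance. Schwarz and Van Bellegem (2010) showed that the variance is identified, and consistently estimable, when a univariate mixing distribution vanishes on a set of positive measure. That idea underlies (a). We add the passage to deterministic arrays, the necessity, and the sharp rate. For bounded means, Kotekal (2024) obtained the faster sharp rate $\log\log p/\log p$ in a layout with $p$ cells.

Result (b) is a decision-theoretic counterpart of the entropy formula for hereditary graph properties of Alekseev (1992) and Bollobás and Thomason (1997). Its proof uses the weak regularity argument of Frieze and Kannan (1999).

Alon *et al.* (2007) and Lovász and Szegedy (2010) showed that binary matrices omitting a pattern have simple approximations. Chernikov and Towsner (2020) extended this qualitatively to real-valued multi-way arrays; see also Gishboliner *et al.* (2025). Coregliano and Malliaris (2025) characterized the classes of finitely valued arrays that can be completed from a sample of entries. The criterion in (c) for estimating the means is close to these results. The additions are the variance, and an efficient algorithm with polynomial rates for noisy real-valued arrays from an unknown model. Chatterjee (2015) gave an estimator in this spirit for approximately low-rank matrices.

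The results are asymptotic and the rates are slow. Polynomial running time is claimed only for the algorithm of Section 4, and no experiments on data are reported.

## 2. Model, representations, and candidate estimators

### 2.1 *Model*

Factor $j$ has $p_j$ levels, for $1\le j\le k$. Let $\mathcal I$ be the set of cells $i=(i_1,\dots,i_k)$, let $p=\prod_j p_j$, and let $q=\min_j p_j$. We observe

$$y_i=m_i+\epsilon_i,\qquad i\in\mathcal I. \tag{2.1}$$

Until Section 4, the errors are independent $N(0,\sigma^2)$ with $\sigma>0$ unknown.

Write $\langle x,x'\rangle=\operatorname{ave}(xx')$ and $\|x\|^2=\operatorname{ave}(x^2)$. For a set of cells $U$, let $|U|=\#U/p$. The risk of a fit $\tilde m$ is $R(\tilde m,m,\sigma^2)=\mathrm E\|\tilde m-m\|^2$. Limits as $q\to\infty$ are uniform over the shapes of the layout. Constants $C,c>0$ never depend on the shape or on $m$. The letter $Z$ denotes a standard normal variable or vector.

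### 2.2 *Hereditary models and free sets*

A *sublayout* of an array retains some levels of each factor, in their original order. A model $\mathcal M$ is a collection of real $k$-way arrays of various shapes. It is *hereditary* if it contains every sublayout of each member. Put $\mathcal M(a)=\{m\in\mathcal M:\|m\|^2<a\}$. A supremum over a model refers to its members of the current shape, and an empty supremum is zero.

A finite array $x$ is *excluded* if, for some $\delta>0$, every member of $\mathcal M$ of the same shape differs from $x$ by at least $\delta$ in some cell. A nonempty set $A\subset\mathbb R$ is *free* if no array with entries in $A$ is excluded. The model is *vacuous* if $\mathbb R$ is free.

Under normal errors, risks are lower semicontinuous in $m$ by Fatou's lemma. In lower bounds, therefore, an array with $\|m\|^2<a$ that is not excluded may be treated as a member of $\mathcal M(a)$.

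Define

$$\rho(A,\sigma)=\inf_{\phi}\sup_{\theta\in A}\mathrm E[\phi(\theta+\sigma Z)-\theta]^2,\qquad \rho(\mathcal M,\sigma)=\sup\{\rho(A,\sigma):A\text{ finite and free}\}. \tag{2.2}$$

*Examples.* In a two-way layout, suppose that every interaction contrast $m_{ij}-m_{ij'}-m_{i'j}+m_{i'j'}$ is at most $2\tau$ in absolute value. A set is free exactly when its diameter is at most $\tau$. So $\rho(\mathcal M,\sigma)$ is the minimax risk for a normal mean in an interval of length $\tau$, studied by Casella and Strawderman (1981). The same holds if the means never fall by more than $\tau$ between an earlier and a later level of one ordinal factor. If instead each row takes at most $n$ distinct values, the free sets are those with at most $n$ points.

The order of the levels has no effect on the free sets.

**PROPOSITION 2.1.** *Let $\mathcal M'$ be obtained from a hereditary model $\mathcal M$ by permuting levels in all possible ways. Then $\mathcal M'$ is hereditary and has the same free sets as $\mathcal M$.*

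PROOF. Heredity and one inclusion are clear. Let the entries of $x$ lie in a set that is free for $\mathcal M'$. Fill an $n\times\cdots\times n$ array $z$ with independent uniform draws from these entries. For large $n$, a given reordering of $z$ has at least $cn^k$ disjoint blocks with the shape of $x$. It therefore fails to contain $x$ with probability at most $\exp(-c'n^k)$. There are $(n!)^k$ reorderings and $k\ge2$, so some $z$ contains $x$ in every reordering. Since $\mathcal M'$ does not exclude $z$, heredity shows that $\mathcal M$ does not exclude $x$. ∎

### 2.3 *Cylinder representations*

A *cylinder intersection* (Babai *et al.* (1992)) is a set $\Gamma=\Gamma_1\cap\cdots\cap\Gamma_k$ in which membership of $\Gamma_j$ does not depend on $i_j$. These sets are closed under intersection, and there are at most $2^{kp/q}$ of them. With $i^0,i^1$ independent uniform cells, define

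$$\|x\|_{\rm cut}=\max_\Gamma|\langle x,1_\Gamma\rangle|,\qquad \|x\|_\square^{2^k}=\mathrm E\prod_{\omega\in\{0,1\}^k}x(i_1^{\omega_1},\dots,i_k^{\omega_k}). \tag{2.3}$$

For $k\ge2$, $\|\cdot\|_\square$ is a norm and $\|x\|_{\rm cut}\le\|x\|_\square$ (Gowers (2007); Green and Tao (2010), Appendix B). Its dual norm with respect to $\langle\cdot,\cdot\rangle$, denoted $\|\cdot\|_*$, thus satisfies $\|1_\Gamma\|_*\le1$. Averaging over upper level sets shows that $|\langle x,c_1\cdots c_k\rangle|\le\|x\|_{\rm cut}$ whenever each $c_j$ has values in $[0,1]$ and does not depend on $i_j$.

Draw $d$ levels of each factor, independently and uniformly. Let $O$ be the event that the draws are strictly increasing for every factor. For any set of cells $U$,

$$\mathrm P(O,\text{ all }d^k\text{ sampled cells lie in }U)\ge (d!)^{-k}\big(|U|^{d^k}-kd^2/q\big). \tag{2.4}$$

Indeed, Jensen's inequality, applied once per factor, bounds the probability without $O$ from below by $|U|^{d^k}$, as in Erdős (1964). Ties have probability at most $kd^2/q$, and all orderings contribute equally.

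Now condition on all draws except the $k$ that define one sampled cell. That cell is uniform on $\mathcal I$. Every other sampled cell ignores at least one of its coordinates, and $O$ becomes a cylinder intersection because $k\ge2$.

Partition $\mathbb R$ into finitely many *bins*. Call a nonempty set $S$ of bins *attainable* if every finite array of bins from $S$ is the array of bins occupied by some member of $\mathcal M$.

**LEMMA 2.1.** *Fix a hereditary model, the bins, and $\gamma\in(0,1)$. There are $T$ and $q_0$ with the following property. For each $m\in\mathcal M$ with $q\ge q_0$, some partition of $\mathcal I$ is generated by at most $T$ cylinder intersections, and each of its classes $P$ carries a set of bins $S(P)$ that is attainable or empty. Apart from a fraction $\gamma$ of all cells, $i\in P$ implies that $m_i$ lies in a bin of $S(P)$.*

PROOF. Let there be $n$ bins. By heredity, we can choose $d$ so that every unattainable $S$ has a $d\times\cdots\times d$ array of bins from $S$ that no member occupies. Put $D=d^k$ and $\theta=\gamma/(2n)$.

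Let $e_l$ indicate the cells whose means lie in bin $l$, and let $g_l$ be its classwise average. Start from the trivial partition. Whenever $|\langle e_l-g_l,1_\Gamma\rangle|>\eta$ for some $l$ and $\Gamma$, refine the partition by $\Gamma$. This raises $\sum_l\|g_l\|^2\le1$ by more than $\eta^2$. After at most $T=\eta^{-2}$ steps, $\|e_l-g_l\|_{\rm cut}\le\eta$ for every $l$.

Let $S$ be unattainable, with missing array $(l_w)$. Put $U_S=\{i:g_l(i)\ge\theta\text{ for all }l\in S\}$, and write $i(w)$ for the sampled cell in position $w$. Replace $e$ by $g$ one position at a time. By the conditioning just described, each replacement costs at most $\eta$. So (2.4) gives

$$0=\mathrm E\Big[1_O\prod_w e_{l_w}(i(w))\Big]\ge\theta^D(d!)^{-k}\big(|U_S|^D-kd^2/q\big)-D\eta .$$

For suitable $\eta$ and $q_0$, this forces $|U_S|\le\gamma2^{-n-1}$.

Let $S(P)=\{l:g_l\ge\theta\text{ on }P\}$ if that set is attainable, and let $S(P)$ be empty otherwise. The classes with empty $S(P)$ cover a fraction at most $\gamma/2$. Cells whose own bin has $g_l<\theta$ form a fraction at most $n\theta=\gamma/2$. ∎

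### 2.4 *Candidate estimators*

The *polytone* candidates of Beran (2005) shrink the coefficients of $y$ in a fixed orthonormal product basis. Within each ANOVA term, the shrinkage factors lie in $[0,1]$ and are nonincreasing in each subscript. These candidates include $y$ and the grand mean. Let $R_P(m,\sigma^2)$ be their smallest risk. Displays (3.23) and (3.24) of that paper, based on Beran and Dümbgen (1998), imply that the polytone ASP fit computed with any variance estimator $\hat v$ satisfies

$$R(\hat m_{ASP},m,\sigma^2)-R_P(m,\sigma^2)\le C\big[(\sigma^2+\sigma\|m\|)p^{-1/(2k)}+\mathrm E|\hat v-\sigma^2|\big]. \tag{2.5}$$

We also need nonlinear candidates. Let $J=\lceil(\log q)^{1/5}\rceil$, and let $\varphi_l(t)=(1-|Jt-l|)_+$ for integers $|l|\le J^2$. The *cellwise* candidates are

$$\hat m(u)_i=y_i+\sum_l u_l(i)\varphi_l(y_i),\qquad u\in\mathcal U=\{(u_l):\max_i|u_l(i)|\le J,\ \|u_l\|_*\le J\text{ for all }l\}. \tag{2.6}$$

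Each cell has its own piecewise linear shrinkage rule. The dual norm limits how these rules vary over the layout.

## 3. Estimators under normal errors

### 3.1 *Variance estimator*

The estimator deconvolves the empirical distribution of small blocks until a hole appears.

For an integer $r\le q$, put $D=r^k$. Cut from the layout $N=\prod_j\lfloor p_j/r\rfloor\ge p/(2r)^k$ disjoint blocks of side $r$, with data $y_\beta\in\mathbb R^D$ and means $m_\beta$. Let $n=n_r$ be the largest even integer not exceeding $(\log p)^{1/2}/(6r^{(k+3)/2})$.

Let $W\in\mathbb R^D$ have independent coordinates, each the sum of $n$ independent uniforms on $[-er,er]$, where $e=2.718\ldots$. Then

$$K(x)=\mathrm E\cos(W'x)=\prod_{l=1}^D\Big(\frac{\sin(erx_l)}{erx_l}\Big)^n$$

is nonnegative, and $K(x)\le e^{-n}$ when $\max_l|x_l|\ge1/r$. For $0\le s\le r$ and $x\in[-r,r]^D$, define

$$F_r(s,x)=N^{-1}\sum_\beta \mathrm E_W\big[e^{s|W|^2/2}\cos\big(W'(y_\beta-x)\big)\big].$$

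When $s\le\sigma^2$,

$$\mathrm EF_r(s,x)=N^{-1}\sum_\beta\mathrm EK\big(m_\beta-x+(\sigma^2-s)^{1/2}Z\big). \tag{3.1}$$

Let $\hat s_r$ be the least $s\in[0,r]$ with $\min_xF_r(s,x)\le2e^{-n}$, or $\infty$ if there is none. Put $\tau_r=2^{k+3}r^{k+2}/n$, interpreted as $\infty$ if $n=0$. The estimator is

$$\hat\sigma^2=\min\Big\{\|y\|^2,\ \min_r(\hat s_r+\tau_r)\Big\}, \tag{3.2}$$

where $r$ runs over the integers with $\|y\|^2+1\le r\le\min(q,\log\log p)$.

### 3.2 *Estimated risks and the adaptive fit*

Following Stein (1981), estimate the risk of candidate (2.6) by

$$\hat r(u)=\hat\sigma^2+\Big\|\sum_lu_l\varphi_l(y)\Big\|^2+2\hat\sigma^2\sum_l\langle u_l,\varphi_l'(y)\rangle. \tag{3.3}$$

This is a convex quadratic function on the compact convex set $\mathcal U$. Let $\hat u$ be its minimizer of least Euclidean norm, and put $\hat m=\hat m(\hat u)$. Both $\hat\sigma^2$ and $\hat m$ depend on the data alone.

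### 3.3 *Multiparametric asymptotics*

**THEOREM 3.1.** *Let $\mathcal M$ be hereditary and let the errors be i.i.d. normal. The following are equivalent.*

a) *$\mathcal M$ is not vacuous.*

b) *Some estimator $\hat v$ satisfies $\lim_{q\to\infty}\sup_{m\in\mathcal M(a)}\mathrm E|\hat v-\sigma^2|=0$ for all $a,\sigma>0$.*

c) *Some fit $\tilde m$ satisfies $\limsup_{q\to\infty}\sup_{m\in\mathcal M(a)}[R(\tilde m,m,\sigma^2)-R_P(m,\sigma^2)]\le0$ for all $a,\sigma>0$.*

*When these hold, the estimator (3.2) satisfies, for all large $q$,*

$$\sup_{m\in\mathcal M(a)}\mathrm E|\hat\sigma^2-\sigma^2|\le C(\log p)^{-1/2}, \tag{3.4}$$

*and the polytone ASP fit computed with $\hat\sigma^2$ satisfies* c). *The constant and the threshold for $q$ depend only on $\mathcal M$, $a$, and an upper bound for $\sigma$.*

**THEOREM 3.2.** *Fix any finite array $x$ and any $\delta>0$. Let $\mathcal M$ consist of all arrays having no sublayout at maximum distance less than $\delta$ from $x$. Under i.i.d. normal errors, for every $\sigma_0>0$ there are $a,c>0$ such that, for all large $q$,*

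$$\inf_{\hat v}\ \sup_{\sigma_0^2\le\sigma^2\le\sigma_0^2+1}\ \sup_{m\in\mathcal M(a)}\mathrm E|\hat v-\sigma^2|\ge c(\log p)^{-1/2}.$$

**THEOREM 3.3.** *Let $\mathcal M$ be hereditary and not vacuous, and let the errors be i.i.d. $N(0,\sigma^2)$.*

a) *For every $a>0$,*

$$\limsup_{q\to\infty}\sup_{m\in\mathcal M(a)}R(\hat m,m,\sigma^2)\le\rho(\mathcal M,\sigma),\qquad \lim_{q\to\infty}\sup_{m\in\mathcal M(a)}\mathrm E\big|\hat r(\hat u)-\|\hat m-m\|^2\big|=0 .$$

b) *For every $\gamma>0$ there is an $a$ such that, in every shape, every fit has maximum risk over $\mathcal M(a)$ at least $\rho(\mathcal M,\sigma)-\gamma$. The fit may depend on $\mathcal M$, $a$ and $\sigma$.*

c) *If the entries of the members of $\mathcal M$ are uniformly bounded, then*

$$\lim_{q\to\infty}\inf_{\tilde m}\sup_{m\in\mathcal M}R(\tilde m,m,\sigma^2)=\lim_{q\to\infty}\sup_{m\in\mathcal M}R(\hat m,m,\sigma^2)=\rho(\mathcal M,\sigma).$$

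Theorem 3.1 identifies the hereditary models on which the variance hypothesis of Beran's Theorem 3.1 can be met, for a fixed basis, without replication. The mean-square bound is the one used there, and it cannot be dropped. For instance, the model of nonnegative arrays is not vacuous, yet with high probability it contains a normal array shifted by a large constant.

By Theorem 3.3, in a bounded hereditary model nothing is lost in the limiting minimax risk through ignorance of the model or of $\sigma$. By Proposition 2.1, nothing is lost through ignorance of the order of the levels either.

PROOF OF THEOREM 3.1. Suppose that $\mathcal M$ is vacuous. Compare $m=0$, $\sigma^2=4$ with independent $N(0,3)$ means and $\sigma^2=1$. The data have the same marginal law, and in the second case $\|m\|^2\to3$ in probability. Taking $a=4$ rules out b).

Under c), the first case gives $\mathrm E\|\tilde m\|^2\to0$, because the grand mean is a candidate. In the second case the loss then tends to $3$ in probability, although $R_P\le1$. So c) fails too.

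Now suppose that $\mathcal M$ is not vacuous. By (2.5), it suffices to prove (3.4). Let $G$ be the event that

$$\big|\|y\|^2-\|m\|^2-\sigma^2\big|\le p^{-1/4}\quad\text{and}\quad\sup_{s,x}|F_r-\mathrm EF_r|\le e^{-n_r}\ \text{ for all }r\le\min(q,\log\log p).$$

We have $s|W|^2/2\le e^2r^{k+3}n^2/2\le(\log p)/8$. Hence the supremum is at most

$$p^{1/8}\,\mathrm E_W\Big|N^{-1}\sum_\beta\big(e^{\mathrm iW'y_\beta}-\mathrm E_ye^{\mathrm iW'y_\beta}\big)\Big|,$$

whose expectation is at most $p^{1/8}N^{-1/2}$. Since $e^{n_r}=p^{o(1)}$, Markov's and Chebyshev's inequalities give $\mathrm P(G^c)\le Cp^{-1/4}$. Because $0\le\hat\sigma^2\le\|y\|^2$, the complement of $G$ contributes $O(p^{-1/8})$ to (3.4).

*Lower bound on $G$.* Every $r$ used in (3.2) satisfies $\|m\|^2+\sigma^2\le r$. So at least half of the blocks have $|m_\beta|^2\le2^{k+1}Dr$.

Let $w=1/(er\sqrt{nD})$. On the cube $[-w,w]^D$ we have $K\ge(1-1/(6nD))^{nD}\ge5/6$. For the blocks just singled out, each point of this cube has squared distance from $m_\beta-x$ at most

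$$D\big(w+r+\sqrt{2^{k+1}r}\big)^2\le2^{k+3}r^{k+2}=n\tau_r .$$

If $0\le s\le\sigma^2-\tau_r$, then $\tau_r\le\sigma^2-s\le r$, and (3.1) yields

$$\mathrm EF_r(s,x)\ge\tfrac5{12}(2w)^D(2\pi r)^{-D/2}e^{-n/2}>3e^{-n}.$$

The last inequality holds for large $p$, uniformly in $r\le\log\log p$. Indeed $n\ge(\log p)^{1/3}$, while $D\log(nrD)$ is bounded by a power of $\log\log p$. Thus $F_r(s,x)>2e^{-n}$ for all such $s$ and all $x$, so $\hat s_r+\tau_r\ge\sigma^2$. It follows that $\hat\sigma^2\ge\sigma^2-p^{-1/4}$.

*Upper bound on $G$.* Let $x_0$ be excluded with margin $\delta$. Fix an integer $r$ that exceeds $a+\sigma^2+2$, $1/\delta$, the side lengths of $x_0$, and the absolute values of its entries. For large $q$, this $r$ is used in (3.2).

Pad $x_0$ with zeros to obtain $x\in[-r,r]^D$. By heredity, each $m_\beta$ differs from $x$ by at least $1/r$ in some cell. So (3.1) gives $\mathrm EF_r(\sigma^2,x)\le e^{-n}$, whence $\hat s_r\le\sigma^2$. Therefore $\hat\sigma^2\le\sigma^2+\tau_r\le\sigma^2+C(\log p)^{-1/2}$. ∎

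PROOF OF THEOREM 3.2. Choose $w\ge1$ so that $[-w,w]$ contains the $\delta$-neighborhood of one entry of $x$. Every array with no entry in $[-w,w]$ belongs to $\mathcal M$. Put

$$\Delta=\sigma_0(\log p)^{-1/2},\qquad M=\lceil3w/\Delta\rceil,\qquad\tau=c_1/M,$$

where $c_1$ is a small constant.

Let $g_0(t)=12w^3t^{-4}1\{|t|\ge2w\}$, a probability density. Let $f$ be its convolution with $N(0,\tau)$, and let $h=f1_{[-w,w]}$. For $\tau\le1$,

$$\sup h\le\tau^{-1/2}e^{-w^2/(2\tau)},\qquad f(t)\ge ct^{-4}\ \text{ for }|t|\ge2w. \tag{3.5}$$

We remove the mass $h$ without changing low frequencies. Define

$$\Psi(t)=\prod_{j=1}^M\Big(1-\frac{t^2}{j^2}\Big)\cdot\Big(\frac{\sin(t/(2M+4))}{t/(2M+4)}\Big)^{2M+4}.$$

Then $\Psi(0)=1$, and $\Psi(j)=0$ for integers $1\le|j|\le M$. For $|t|\ge M$,

$$|\Psi(t)|\le(2M+4)^{2M+4}(M!)^{-2}t^{-4}\le C_1^Mt^{-4},$$

with $C_1$ absolute. The function $\Psi$ is integrable and entire of exponential type one, so its Fourier transform vanishes outside $[-1,1]$. Let $\nu$ be the signed measure with mass $(-1)^j\Psi(j)$ at $j\Delta$, for each integer $j$. Since $\pi-2>1$, Poisson summation shows that the Fourier transform of $\nu$ vanishes on $[-2/\Delta,2/\Delta]$.

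Put $g_1=f-h*\nu$. The term $j=0$ cancels $f$ on $[-w,w]$. The other terms are supported in $\{|t|\ge2w\}$. At such a point, at most $M+1$ of them are nonzero, each with $|j|\ge|t|/(2\Delta)$. Their sum is therefore bounded by

$$(M+1)C_1^M(2\Delta/|t|)^4\sup h .$$

By (3.5), this is at most $f(t)$ when $c_1$ is small and $p$ is large. Also $\int h*\nu=0$. Hence $g_1$ is a probability density that vanishes on $[-w,w]$ and is at most $2f$. Both $g_0$ and $g_1$ have second moments bounded by a constant $V$.

Compare independent means from $g_0$ and variance $\sigma_0^2+\tau$ with independent means from $g_1$ and variance $\sigma_0^2$. The two characteristic functions of one observation agree on $[-2/\Delta,2/\Delta]$. Both are bounded by $e^{-\sigma_0^2t^2/2}$. So the densities differ uniformly by $O(p^{-2})$. Chebyshev's inequality outside $[-p^{2/3},p^{2/3}]$ then bounds the total variation distance by $O(p^{-4/3})$.

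The two joint laws of $y$ are thus at distance $o(1)$. With $a=10V$, each prior gives $\mathcal M(a)$ probability at least $0.9$. Any estimator must therefore err by at least $\tau/2$, with probability at least $0.4-o(1)$, at some permitted $(m,\sigma)$. ∎

PROOF OF THEOREM 3.3. *Part a, estimated risk.* Put $\zeta_l=\epsilon\varphi_l(y)-\sigma^2\varphi_l'(y)$. Then

$$\|\hat m(u)-m\|^2-\hat r(u)=\|\epsilon\|^2-\hat\sigma^2+2\sum_l\langle u_l,\zeta_l\rangle+2(\sigma^2-\hat\sigma^2)\sum_l\langle u_l,\varphi_l'(y)\rangle .$$

The entries of $\zeta_l$ are independent and bounded by $|\epsilon_i|+\sigma^2J$. They have mean zero by Stein's identity. Only terms of (2.3) with $i_j^0=i_j^1$ for some $j$ can contribute to $\mathrm E\|\zeta_l\|_\square^{2^k}$. Hence $\mathrm E\|\zeta_l\|_\square\le CJq^{-1/2^k}$.

Use $|\langle u_l,\zeta_l\rangle|\le J\|\zeta_l\|_\square$, the bound $\sum_l|\varphi_l'|\le2J$, and (3.4). Uniformly over $\mathcal M(a)$,

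$$\mathrm E\sup_{u\in\mathcal U}\big|\|\hat m(u)-m\|^2-\hat r(u)\big|\le C\big[J^4q^{-1/2^k}+J^2(\log p)^{-1/2}\big]\to0 .$$

This proves the second assertion of part a. It also shows that

$$R(\hat m,m,\sigma^2)\le\inf_{u\in\mathcal U}R(\hat m(u),m,\sigma^2)+o(1). \tag{3.6}$$

*Part a, scalar rules.* Write $\rho=\rho(\mathcal M,\sigma)$ and fix $\gamma>0$. Choose $\Lambda$ so that $4\sigma^2\mathrm E[Z^2;\sigma|Z|>\Lambda]\le\gamma$. Then choose $B$ so that $(\sigma+\Lambda)^2a/B^2\le\gamma$.

For $A\subset[-B,B]$, only rules with values in $[-B,B]$ matter in (2.2). Their risk functions have a common Lipschitz constant on $[-B,B]$. So $\rho(A,\sigma)$ is continuous in the Hausdorff distance. In particular, $\rho(A,\sigma)\le\rho$ for every free $A\subset[-B,B]$.

Take as bins the complement of $[-B,B]$ and the intervals of a partition of $[-B,B]$. If the mesh is small enough, every attainable set of intervals has union $A$ with $\rho(A,\sigma)\le\rho+\gamma$. Otherwise, let the mesh tend to zero and take a Hausdorff limit of the closures of offending unions. Every array with entries in the limit set is a limit of members of $\mathcal M$. The limit set is therefore free, yet its minimax risk is at least $\rho+\gamma$, a contradiction.

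Fix such a partition. For an attainable set $S$ of intervals, choose a rule $\phi$ with risk at most $\rho+2\gamma$ on their union. Truncate $\phi(t)-t$ to $[-\Lambda,\Lambda]$. This cannot increase the loss when $\sigma|Z|\le\Lambda$, and otherwise the new loss is at most $4\sigma^2Z^2$.

The normal densities with means in $[-B,B]$ are dominated by one integrable function. An $L^2$ approximation of the truncated function therefore gives a continuous, compactly supported $\psi_S$ with $|\psi_S|\le\Lambda$ and

$$\mathrm E[\sigma Z+\psi_S(\theta+\sigma Z)]^2\le\rho+4\gamma\quad\text{for all $\theta$ in the bins of }S.$$

Put $\psi_\emptyset=0$.

*Part a, a good candidate.* Apply Lemma 2.1 with exceptional fraction at most $\gamma/(\sigma+\Lambda)^2$. Delete the unbounded bin from each $S(P)$, which leaves it attainable or empty. Consider the fit $y_i+\psi_{S(P)}(y_i)$ for $i\in P$. Its risk in a cell is at most $\rho+4\gamma$, unless the cell is exceptional or $|m_i|>B$. It is always at most $(\sigma+\Lambda)^2$. The overall risk is thus at most $\rho+6\gamma$.

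Set $u_l(i)=\psi_{S(P)}(l/J)$ for $i\in P$. There are at most $2^T$ classes. The indicator of each is a signed sum of at most $2^T$ indicators of cylinder intersections. Hence $\|u_l\|_*\le4^T\Lambda$, and $u\in\mathcal U$ for large $q$.

The piecewise linear interpolants of the finitely many $\psi_S$ converge uniformly as $J\to\infty$. So $\hat m(u)$ has risk at most $\rho+6\gamma+o(1)$, uniformly over $\mathcal M(a)$. Now apply (3.6) and let $\gamma\to0$.

*Parts b and c.* Let $A$ be finite and free, and take $a>\max_{\theta\in A}\theta^2$. Draw the means independently from a least favorable prior on $A$. No resulting array is excluded, and the Bayes risk is $\rho(A,\sigma)$. This proves part b. For a bounded model, $\mathcal M(a)=\mathcal M$ when $a$ is large, so part c follows. ∎

## 4. Errors of unknown distribution

In this section, $|m_i|\le b$ and the errors are independent with $\mathrm E\epsilon_i=0$ and $\mathrm E\epsilon_i^4\le\kappa$. They need not be identically distributed. We write $\sigma^2$ for their average variance. The estimators use neither $b$ nor $\kappa$.

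### 4.1 *A polishing algorithm*

**LEMMA 4.1.** *Given an array with $\max_i|x_i|\le1$, one can find in $O(p^2)$ arithmetic operations a cylinder intersection $\Gamma$ with $|\langle x,1_\Gamma\rangle|\ge2^{-k}\|x\|_{\rm cut}^{2^k}$.*

PROOF. Fix $i^1$ in (2.3). Each factor with $\omega\ne0$ ignores a coordinate of $i^0$. So the average over $i^0$ has the form $\langle x,c_1\cdots c_k\rangle$, where $|c_j|\le1$ and $c_j$ ignores coordinate $j$. For the best $i^1$, this average is at least $\|x\|_\square^{2^k}\ge\|x\|_{\rm cut}^{2^k}$.

Replace each $c_j$ in turn by a $\pm1$-valued function, also ignoring coordinate $j$, that maximizes the inner product. The sign patterns of $(c_1,\dots,c_k)$ split $\mathcal I$ into $2^k$ cylinder intersections. One of them has the required property. ∎

Put $B=q^{1/2^{k+3}}$ and $\lambda=B^{-3\cdot2^k}$. Let $\tilde y$ be $y$ truncated to $[-B,B]$. A *level set* of an array $\mu$ is a set $\{\mu\le t\}$ or $\{\mu\ge t\}$. Start with $\mu=0$ and repeat these steps.

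1. For each level set $V$ of $\mu$, apply Lemma 4.1 to $1_V(\tilde y-\mu)/(2B)$, obtaining $\Gamma_V$.
2. If $|\langle1_{V\cap\Gamma_V},\tilde y-\mu\rangle|<\lambda$ for every $V$, stop.
3. Otherwise take a $V$ for which this fails. Add $\pm\lambda$ to $\mu$ on $V\cap\Gamma_V$, using the sign of the inner product. Truncate $\mu$ to $[-B,B]$.

Let $\tilde m$ be the final $\mu$, and put $\tilde\sigma^2=\|\tilde y-\tilde m\|^2$.

Each update lowers $\|\tilde y-\mu\|^2$ by at least $\lambda^2$. So there are at most $T=B^2/\lambda^2\le q$ updates, and the total cost is $O(qp^3)$ arithmetic operations. The algorithm sweeps residuals as the polishing methods of Tukey (1977) do. Conditioning on level sets of the current fit is borrowed from multicalibration (Hébert-Johnson *et al.* (2018)).

### 4.2 *Multiparametric asymptotics*

Let $F$ be a set of positions in the $d\times\cdots\times d$ layout, and let $s\le t$. An array *shows $F$ at $(s,t)$* if one of its sublayouts has entries greater than $t$ on $F$ and at most $s$ off $F$. The array has *dimension less than $d$* if, for every $t$, some such $F$ is not shown at $(t,t)$.

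*Examples.* An array that is monotone in one factor, under some unknown ordering of its levels, has dimension less than $2$. Next, let $m$ be a monotone function of a polynomial of bounded degree in a bounded number of arrays, each of which ignores some factor. By the bound of Warren (1968) on sign patterns, $m$ shows at most $\exp(O(d^{k-1}\log d))$ sets $F$ at each $(t,t)$. Its dimension is therefore bounded. This covers absence of the highest-order interaction, Tukey's multiplicative interaction, and bounded tensor rank, each after an unknown monotone transformation.

**THEOREM 4.1.** *Assume the conditions at the start of this section.*

a) *If $m$ has dimension less than $d$, then, with $C$ depending only on $k,d,b,\kappa$,*

$$\mathrm E\|\tilde m-m\|^2+\mathrm E|\tilde\sigma^2-\sigma^2|\le Cq^{-1/(2^{k+3}d^{k-1})}.$$

b) *Let $d\ge2$, $b=1$, $\kappa=6$, and $p_1=\cdots=p_k=q$ with $q$ large. Over all such means and errors, the minimax squared error for $m$ and the minimax absolute error for $\sigma^2$ are each at least $cq^{-k/d^{k-1}}$.*

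**THEOREM 4.2.** *Let $\mathcal M$ be hereditary, with entries in $[-b,b]$, and let it contain all constant arrays with value in $[-b,b]$. The following are equivalent.*

a) *No two-point set is free.*

b) *For every $\kappa$, some estimator of $\sigma^2$ has expected absolute error tending to zero as $q\to\infty$, uniformly over $\mathcal M$ and the permitted errors.*

c) *For every $\kappa$, some fit has risk tending to zero in the same uniform sense.*

*When these hold, $\tilde\sigma^2$ and $\tilde m$ are such estimators.*

Together with Theorem 3.1, this separates the bounded hereditary models containing the constants into two kinds. If some pair is free, $\sigma^2$ is estimable under normal errors but not under general errors. If no pair is free, normality is unnecessary.

Both proofs rest on the next lemma. It says that a missing pattern lets a cylinder intersection capture part of any large set of one kind while nearly avoiding the other kind.

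**LEMMA 4.2.** *Let $H,H'$ be disjoint sets of cells. Suppose that, for some $F$, no $d\times\cdots\times d$ sublayout lies in $H$ on $F$ and in $H'$ off $F$. Let $U\subset H$, $0<\theta\le1$, and $D=d^{k-1}$. If*

$$\theta|U\cap\Gamma|-|H'\cap\Gamma|\le\Delta$$

*for every cylinder intersection $\Gamma$, then $|U|^D\le C[(\theta^{-D}\Delta)^{1/2}+q^{-1}]$, where $C$ depends only on $k$ and $d$.*

PROOF. Taking $\Gamma$ empty shows that $\Delta\ge0$. Draw one uniform level $i_1$ of the first factor and $d$ independent uniform levels of each other factor. Denote the latter draws by $\xi$. Let $O$ be the event that they are strictly increasing for each factor. The sampled cells form a slice with $D$ positions.

For an integer $1\le n\le q$, split the levels of the first factor into $n$ consecutive intervals, each holding a fraction at most $2/n$. For an interval $v$, define two kinds of conditional probability given $\xi$:

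- $Y_v$ is the probability that $i_1\in v$ and the whole slice lies in $U$.
- $X_{h,v}$, for $1\le h\le d$, is the probability that $i_1\in v$ and the slice lies in $U$ on the $h$-th slice of $F$ and in $H'$ elsewhere.

Pass from $Y_v$ to $X_{h,v}$ by changing the requirement from $U$ to $H'$, one position at a time. Let $X,X'$ be consecutive probabilities in this chain. Then

$$\mathrm E(\theta X-X')_+\le\Delta .$$

To see this, condition on all draws except those defining the changed position. The event $\{\theta X>X'\}$ does not depend on $i_1$. The event $\{i_1\in v\}$ does not depend on the second coordinate. Each other position ignores some coordinate. Together these requirements define a cylinder intersection, so the hypothesis applies.

Telescoping over at most $D$ changes gives $\mathrm E(\theta^DY_v-X_{h,v})_+\le D\Delta$.

On $O$, fewer than $d$ intervals can have $X_{h,v}>0$ for all $h$. Otherwise, taking the $h$-th slice from the $h$-th such interval would produce the missing sublayout. Since $Y_v\le2/n$,

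$$\theta^D1_O\sum_vY_v\le\frac{2d\,\theta^D}{n}+\sum_{h,v}(\theta^DY_v-X_{h,v})_+ .$$

The argument for (2.4) gives $\mathrm E[1_O\sum_vY_v]\ge(d!)^{1-k}(|U|^D-kd^2/q)$. Hence $|U|^D\le C(n^{-1}+n\theta^{-D}\Delta)$. The conclusion is trivial if $\theta^{-D}\Delta\ge1$. Otherwise it follows by optimizing over $n$. ∎

PROOF OF THEOREM 4.1. *Part a.* We may assume that $B\ge2b$, since smaller $B$ is covered by enlarging $C$. The fourth-moment bound gives

$$|\mathrm E\tilde y_i-m_i|\le CB^{-3},\qquad\mathrm E(\tilde y_i-y_i)^2\le CB^{-2}. \tag{4.1}$$

By Lemma 4.1 and the stopping rule, every level set $V$ of $\tilde m$ satisfies

$$\|1_V(\tilde y-\tilde m)\|_{\rm cut}\le2B(2^k\lambda)^{1/2^k}\le4B^{-2}.$$

Put $\zeta=\tilde y-\mathrm E\tilde y$. An update is specified by a sign, a level set, and a cylinder intersection. So the sets $V\cap\Gamma$ that can arise after at most $T$ updates lie in a nonrandom family whose log-cardinality is at most $CT(p/q+\log p)\le CTp/q$. Hoeffding's maximal inequality gives

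$$\mathrm E\max_{V,\Gamma}|\langle\zeta,1_{V\cap\Gamma}\rangle|\le CB(T/q)^{1/2}=CB^{2-2^k}\le CB^{-2}. \tag{4.2}$$

Consequently $\eta=\max_V\|1_V(m-\tilde m)\|_{\rm cut}$ satisfies $\mathrm E\eta\le CB^{-2}$.

Fix $-b\le s<t\le b$. Let

$$H=\{m>t\},\qquad H'=\{m\le s\},\qquad V=\{\tilde m\le s\},\qquad U=V\cap H .$$

On $V$, the difference $m-\tilde m$ is at least $t-s$ in $H$, at least $-2b$ in $H'$, and nonnegative elsewhere. Therefore, for every $\Gamma$,

$$(t-s)|U\cap\Gamma|-2b|H'\cap\Gamma|\le\eta .$$

A pattern that is not shown at $(s,s)$ is not shown at $(s,t)$. Apply Lemma 4.2 with $\theta=(t-s)/(2b)$ and $\Delta=\eta/(2b)$, and then Jensen's inequality. This gives

$$\mathrm E|\{\tilde m\le s,\ m>t\}|\le C(t-s)^{-1/2}B^{-1/D},\qquad D=d^{k-1}. \tag{4.3}$$

Exchanging $H$ and $H'$ gives the same bound for $\{\tilde m\ge t,\ m\le s\}$.

Let $\bar m$ be $\tilde m$ truncated to $[-b,b]$. Then

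$$\|\bar m-m\|^2=2\iint_{-b<s<t<b}\big(|\{\tilde m\le s,\ m>t\}|+|\{\tilde m\ge t,\ m\le s\}|\big)\,ds\,dt,$$

so $\mathrm E\|\bar m-m\|^2\le CB^{-1/D}$.

The level sets $\{\tilde m\ge b\}$ and $\{\tilde m\le-b\}$, with $\Gamma=\mathcal I$, give $\operatorname{ave}|\tilde m-\bar m|\le2\eta$. Hence

$$\mathrm E\|\tilde m-\bar m\|^2\le2B\,\mathrm E\eta\le C/B. \tag{4.4}$$

This proves the bound for the means.

For the variance, write

$$\tilde\sigma^2=\|\zeta\|^2+2\langle\zeta,\mathrm E\tilde y-\tilde m\rangle+\|\mathrm E\tilde y-\tilde m\|^2 .$$

By (4.1), $\mathrm E|\|\zeta\|^2-\sigma^2|\le C/B$. Also $\mathrm E|\langle\zeta,\mathrm E\tilde y\rangle|\le Cp^{-1/2}$. The identity $\tilde m=-B+\int_{-B}^B1\{\tilde m\ge t\}\,dt$ and (4.2) give $\mathrm E|\langle\zeta,\tilde m\rangle|\le C/B$. Thus

$$\mathrm E|\tilde\sigma^2-\sigma^2|\le C/B+2\,\mathrm E\|\tilde m-m\|^2. \tag{4.5}$$

*Part b.* Let $\alpha=q^{-k/d^{k-1}}/10$, and let $x$ have independent Bernoulli$(\alpha)$ entries. The expected number of $d\times\cdots\times d$ sublayouts consisting of ones is at most $q^{kd}\alpha^{d^k}\le10^{-4}$. If there is none, $x$ has dimension less than $d$. Constant arrays also have dimension less than $d$.

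The data $y=x+Z$ have two explanations. In the first, $m=x$ and the errors are $Z$. In the second, $m\equiv\alpha$ and the errors are $Z+x-\alpha$. Both error laws have fourth moment below $6$. The variances differ by $\alpha(1-\alpha)$. Since $p\alpha\to\infty$, we have $\|x-\alpha\|^2\ge\alpha/2$ with probability tending to one. The triangle inequality shows that every estimator has expected error at least $c\alpha$ under one of the two explanations. ∎

PROOF OF THEOREM 4.2. Suppose that $\{v,w\}$ is free, with $v\ne w$. Let $x$ have independent entries uniform on this set. The data $x+Z$ can be explained by $m=x$ with normal errors. They can also be explained by $m\equiv(v+w)/2$ with i.i.d. errors of mean zero. Both the difference of the variances and the squared distance between the means equal $(v-w)^2/4$. So b) and c) fail.

Suppose that a) holds, so that $\rho(\mathcal M,\sigma)=0$ for every $\sigma$. We claim that, for each $s<t$, there are $d$ and $F$ such that no member of $\mathcal M$ shows $F$ at $(s,t)$.

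If not, then for every $d$ and $F$, heredity supplies a member $m_F$ of side $d$ that exceeds $t$ on $F$ and is at most $s$ off $F$. Choose $F$ uniformly and observe $y=m_F+bZ$. The mutual information between $F$ and $y$ is at most $d^k/2$. By Theorem 3.3, thresholding $\hat m$ at $(s+t)/2$ recovers $F$ with an expected fraction $o(1)$ of errors as $d\to\infty$. Fano's inequality, applied to each position, then makes the information at least $d^k(\log2-o(1))$. Since $\log 2>1/2$, the claim follows.

Bound (4.3) and its counterpart therefore hold for each fixed $s<t$, with $C$ and $D$ depending on $(s,t)$ but not on $m\in\mathcal M$. For every $\gamma>0$, the set $\{|\bar m-m|>\gamma\}$ is covered by the sets in these bounds for a fixed finite collection of pairs $(s,t)$. Hence $\mathrm E\|\bar m-m\|^2\to0$ uniformly. Bounds (4.4) and (4.5) did not use the dimension, and they complete the proof. ∎
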